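\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}[1]{#1^{\Delta}}
\newcommand{\fw}{\overline{f}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{The worst-case optimal value derivative in linear programming
obtained by duality alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k measures the sensitivity of a linear programming (LP) problem by
the rate $d_w$ at which the worst optimal value grows when the data are
widened to intervals. We show, using only LP duality and compactness, that
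$d_w$ is a max-min of an explicit function over the dual and primal optimal
sets. His formula for nondegenerate problems and his upper bound for
degenerate ones follow in a few lines, under the original assumptions. So does
NP-hardness.

His further claim, that $d_w$ is always attained at an optimal basis, is
false. We give a counterexample with two equations and four variables, and we
prove the claim in several natural special cases.
\end{abstract}

\noindent\textbf{Keywords:} linear programming, sensitivity analysis, interval
analysis, duality, marginal value.

\section{Introduction}

The first-order response of the optimal value to a change in all LP data is a
classical subject. For a change in one prescribed direction, it is described by
the minimax formula of Mills~\cite{Mil1956} and Williams~\cite{Wil1963}; see
\cite{WolSme2021,Fre1985,Gol1972} for later developments.
Rohn~\cite{Roh1989} treated independent perturbations of all coefficients of a
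nondegenerate problem.

Hlad\'{\i}k~\cite{Hla2023} defined the worst-case derivative $d_w$ and attached
an explicit number $d_w(B)$ to each optimal basis~$B$; both are recalled in
Section~\ref{sDw}. His main result relates the two, and it has three parts
(Propositions 1--3 of the arXiv version, to which we refer throughout):
\begin{itemize}
\item[(H1)] If the optimal solution is unique and nondegenerate, with basis
$B$, then $d_w=d_w(B)$.
\item[(H2)] For every regular problem, $d_w\leq\max_B d_w(B)$, the maximum
being over the optimal bases.
\item[(H3)] For every regular problem, $d_w=d_w(B)$ for some optimal basis~$B$.
\end{itemize}
His arguments follow an optimal basis as the data move. They rest on Rohn's
first-order expansions~\cite{Roh1989}. For (H3) they also use the reduction of
the worst case to $2^m$ linear programs~\cite{Fie2006}, a finiteness argument
for polynomial inequalities, and a result of Mr\'az on the signs of dual
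solutions.

This paper gives a proof that needs none of these tools. Two one-line
identities and a compactness argument yield an exact formula for~$d_w$, of
which (H1) is a special case and (H2) a consequence by convexity. We do not
prove (H3), because it is false (Example~\ref{exCounter}); the exact formula
takes its place. The same example shows that a slightly perturbed problem need
not share any optimal basis with the nominal one. The proof of (H2)
in~\cite{Hla2023} starts from such a common basis, so our argument also closes
a gap there.

The ingredients are not new. Lemma~\ref{lmmSandwich} is the saddle point
comparison familiar from the theory of marginal values
\cite{Gol1972,Mil1956,Wil1963}. Lemma~\ref{lmmStab} is a known stability
property \cite{Rob1977,Wil1963}, which we prove by an orthogonality identity
common in interior point methods~\cite{Wri1997}. The extremal data
\eqref{eqExtreme} are those of Rohn \cite[Chap.~3]{Fie2006}. Our formula could
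also be derived by combining the Mills--Williams theorem with the reduction to
$2^m$ programs. The simplification is to apply the saddle point comparison to
the whole interval box at once, after which neither of those theorems is
needed.

We work with the LP problem
\begin{align}\label{lp}
f(A,b,c)=\min\ c^Tx \st Ax=b,\ x\geq0,
\end{align}
where $A\in\R^{m\times n}$, and with its dual, $\max\,b^Ty$ subject to
$A^Ty\leq c$. Their optimal sets are $X$ and $Y$, and an element of $X\times Y$
is an \emph{optimal pair}. We use the duality theorem in the following form. If
both problems are feasible, or one has an optimal solution, then an optimal
pair exists. A feasible pair is optimal if and only if $c^Tx=b^Ty$, that is,
$x^T(c-A^Ty)=0$.

A \emph{basis} is a set $B$ of $m$ column indices with $A_B$ nonsingular, and
$N$ is its complement. It determines $x(B)$ by $x_B=A_B^{-1}b$, $x_N=0$, and
$y(B)=A_B^{-T}c_B$. It is \emph{optimal} if both vectors are feasible, and
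$\BB$ is the set of optimal bases. We write $A_j$ for the $j$th column of $A$
and $e$ for an all-ones vector. Absolute values, signs and inequalities are
entrywise.

\paragraph{Interval linear programming.}
Fix nonnegative perturbation patterns $\Rad{A},\Rad{b},\Rad{c}$. A
\emph{realization at level} $\alpha\geq0$ is a triple $(A',b',c')$ with
$$
|A'-A|\leq\alpha\Rad{A},\quad |b'-b|\leq\alpha\Rad{b},\quad
|c'-c|\leq\alpha\Rad{c}.
$$
We abbreviate $f=f(A,b,c)$ and $f'=f(A',b',c')$. The \emph{worst-case optimal
value} $\fw(\alpha)$ is the supremum of $f'$ over the realizations at
level~$\alpha$.

\paragraph{Structure of the paper.}
Section~\ref{sDw} proves the exact formula and (H1). Section~\ref{ssDegen}
deduces (H2) and some valid cases of (H3). Sections~\ref{ssCompl}
and~\ref{ssOther} draw consequences for computational complexity. The
counterexample is in Section~\ref{sEx}.

\section{The worst-case derivative}\label{sDw}

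\paragraph{Definitions and assumptions.}
Put
$$
\varphi(x,y)=|y|^T\Rad{A}x+|y|^T\Rad{b}+x^T\Rad{c}.
$$
The quantities studied in~\cite{Hla2023} are
$$
d_w=\lim_{\alpha\to0^+}\frac{\fw(\alpha)-f}{\alpha},\qquad
d_w(B)=\varphi\big(x(B),y(B)\big).
$$
The hypothesis of (H1), and the regularity assumed in (H2) and (H3), are
respectively:
\begin{itemize}
\item[(N)] Problem \eqref{lp} has exactly one optimal solution $x^*$, and
$x^*=x(B)$ for a basis $B$ with $x^*_B>0$.
\item[(R)] The rank of $A$ is $m$, some $x^0>0$ satisfies $Ax^0=b$, and the
dual feasible set has an interior point~$y^0$.
\end{itemize}

In (R) we may suppose that $A^Ty^0<c$. Indeed, the $j$th inequality can be
tight at an interior point only if $A_j=0$ and $c_j=0$, and we delete such
variables. Deletion cannot decrease the optimal value of a realization, and it
preserves that value when the deleted data are nominal. Hence $\fw$ is
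unchanged. So are $Y$, $\BB$, the numbers $d_w(B)$, and
$\min_{x\in X}\varphi(x,y)$, the last because $\varphi$ is nondecreasing
in~$x_j$.

\paragraph{A max-min formula for $d_w$.}
For a realization at level $\alpha$, let
$$
E(x,y)=y^T(A-A')x+y^T(b'-b)+x^T(c'-c)
$$
be the change in the Lagrangian. Term by term,
\begin{align}\label{eqBox}
E(x,y)\leq\alpha\varphi(x,y)\qquad\mbox{for all }x\geq0,\ y\in\R^m.
\end{align}
Given $y$, equality holds for all $x$ simultaneously at the realization
\begin{align}\label{eqExtreme}
(A-\alpha D\Rad{A},\ b+\alpha D\Rad{b},\ c+\alpha\Rad{c}),
\qquad D=\diag(\sgn y).
\end{align}

\begin{lemma}\label{lmmSandwich}
If $(x,y)\in X\times Y$ and $(x',y')$ is an optimal pair for $(A',b',c')$, then
$$
E(x',y)\leq f'-f\leq E(x,y').
$$
\end{lemma}

\begin{proof}
Substituting $Ax=b$, $A'x'=b'$, $f=c^Tx=b^Ty$ and $f'=c'^Tx'=b'^Ty'$ gives
\begin{align*}
E(x,y')&=f'-f+x^T(c'-A'^Ty')\geq f'-f,\\
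E(x',y)&=f'-f-x'^T(c-A^Ty)\leq f'-f.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lmmStab}
Assume {\rm(N)} or {\rm(R)}. Then $X$ and $Y$ are nonempty and compact.
Moreover, every $(A',b',c')$ near $(A,b,c)$ has an optimal pair $(x',y')$ whose
distance from $X\times Y$ tends to zero as $(A',b',c')\to(A,b,c)$.
\end{lemma}

\begin{proof}
Under (N), complementarity forces $Y=\{y(B)\}$. Since $x^*_B>0$, each nonbasic
variable can be increased a little, so uniqueness of $x^*$ makes the reduced
costs $c_N-A_N^Ty(B)$ positive. These strict inequalities and $A_B^{-1}b>0$
persist for nearby data. Thus $B$ stays optimal, and its optimal pair varies
continuously.

Under (R), put
$$
P=A'^T(A'A'^T)^{-1},\quad u=x^0+P(b'-A'x^0),\quad v=c'-A'^Ty^0.
$$
By continuity, on a small neighborhood of $(A,b,c)$ these are defined and
bounded, and $u,v\geq\delta e$ for a fixed $\delta>0$. Then $u$ and $y^0$ are
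primal and dual feasible for $(A',b',c')$, so an optimal pair exists. Let
$(x',y')$ be any such pair and $z'=c'-A'^Ty'\geq0$. The vector $x'-u$ lies in
the kernel of $A'$ and $z'-v$ in its row space, so they are orthogonal. As
$x'^Tz'=0$, this reads
$$
v^Tx'+u^Tz'=u^Tv.
$$
Hence $x'$, $z'$ and $y'=P^T(c'-z')$ are bounded uniformly on the neighborhood.
In particular, $X$ and $Y$ are nonempty and compact. As the data tend to
$(A,b,c)$, every cluster point $(x,y)$ of the bounded pairs $(x',y')$ satisfies
$Ax=b$, $x\geq0$, $A^Ty\leq c$ and $c^Tx=b^Ty$. So it lies in $X\times Y$.
\end{proof}

\begin{proposition}\label{propMain}
Under {\rm(N)} or {\rm(R)}, the derivative $d_w$ exists and
\begin{align}\label{eqMain}
d_w=\max_{y\in Y}\ \min_{x\in X}\ \varphi(x,y).
\end{align}
\end{proposition}

\begin{proof}
Since $X$ is compact, $g(y)=\min_{x\in X}\varphi(x,y)$ is continuous on $\R^m$.
Let $\hat y$ maximize $g$ on~$Y$. For each realization at a small level
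$\alpha$, take $(x',y')$ from Lemma~\ref{lmmStab}. Its distance from
$X\times Y$ is $o(1)$ as $\alpha\to0^+$, uniformly over the realizations. By
Lemma~\ref{lmmSandwich} and~\eqref{eqBox}, every realization satisfies
$$
f'-f\leq\min_{x\in X}E(x,y')\leq\alpha g(y')
\leq\alpha\big(g(\hat y)+o(1)\big).
$$
The realization \eqref{eqExtreme} with $y=\hat y$ satisfies
$$
f'-f\geq E(x',\hat y)=\alpha\varphi(x',\hat y)
\geq\alpha\big(g(\hat y)-o(1)\big).
$$
Therefore $\fw(\alpha)-f=\alpha g(\hat y)+o(\alpha)$.
\end{proof}

Under (N), both optimal sets are single points, and we obtain (H1).

\begin{corollary}
Under {\rm(N)}, with $y^*$ the dual optimal solution,
$$
d_w=|y^*|^T\Rad{A}_Bx^*_B+|y^*|^T\Rad{b}+(x^*_B)^T\Rad{c}_B.
$$
\end{corollary}

\subsection{Degenerate case}\label{ssDegen}

Here we assume (R), so $X$ and $Y$ are polytopes. A standard observation
translates \eqref{eqMain} into the language of bases.

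\begin{lemma}\label{lmmBasis}
If $x$ is a vertex of $X$ and $y$ is a vertex of $Y$, then
$(x,y)=(x(B),y(B))$ for some $B\in\BB$.
\end{lemma}

\begin{proof}
The optimal sets are faces of the feasible sets, so $x$ and $y$ are vertices of
the latter. Thus the columns $A_j$ with $x_j>0$ are linearly independent, and
the columns with $A_j^Ty=c_j$ span~$\R^m$. By complementarity, the first family
is contained in the second. Extend it to a basis within the second.
\end{proof}

The right-hand inequality below is (H2).

\begin{proposition}\label{propBounds}
We have
$\ \min_{B\in\BB}d_w(B)\leq d_w\leq\max_{B\in\BB}d_w(B)$.
\end{proposition}

\begin{proof}
Fix a vertex $x$ of $X$. The convex function $\varphi(x,\cdot)$ attains its
maximum on $Y$ at a vertex $y$, and $d_w\leq\varphi(x,y)$ by~\eqref{eqMain}.
Next, fix a vertex $y$ of $Y$. The affine function $\varphi(\cdot,y)$ attains
its minimum on $X$ at a vertex $x$, and $d_w\geq\varphi(x,y)$. In both cases
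apply Lemma~\ref{lmmBasis}.
\end{proof}

Although (H3) fails in general, it holds in the following situations.

\begin{proposition}\label{propAttain}
There is $B\in\BB$ with $d_w=d_w(B)$ in each of these cases:
\begin{enumerate}
\item[\rm(1)] the primal or the dual optimal solution is unique;
\item[\rm(2)] $\Rad{A}=0$;
\item[\rm(3)] $\Rad{A}=ee^T$, $\Rad{b}=e$ and $\Rad{c}=e$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case a single vertex $\hat x$ minimizes $\varphi(\cdot,y)$ on $X$ for
all $y\in Y$. This is clear in (1). In (2) take a vertex minimizing
$x^T\Rad{c}$, and in (3) one minimizing $e^Tx$. Then
$d_w=\max_{y\in Y}\varphi(\hat x,y)$. The maximum is attained at a vertex
of~$Y$, and Lemma~\ref{lmmBasis} applies.
\end{proof}

\subsection{Computational complexity}\label{ssCompl}

Propositions 4 and 5 of~\cite{Hla2023} are derived there from a hardness
theorem for absolute value inequalities. With \eqref{eqMain}, one can start
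directly from 3-SAT, which is NP-complete~\cite{GarJoh1979}. The source of
hardness is the well-known one of maximizing a norm on a polytope; compare
Mangasarian and Shiau~\cite{ManShi1986}.

\begin{proposition}
Deciding whether $d_w\geq1$ is NP-hard, and so is deciding whether
$\max_{B\in\BB}d_w(B)\geq1$. This holds even under {\rm(R)} and with all
entries of $A,b,c$ in $\{0,\pm1\}$.
\end{proposition}

\begin{proof}
Take a formula with $m$ variables and $k$ clauses, each on three distinct
variables. Let $C_{ij}$ be $1$, $-1$ or $0$ according as variable $i$ occurs in
clause $j$ positively, negatively or not at all. Then $y\in\{\pm1\}^m$ encodes
a satisfying assignment if and only if $C^Ty\geq-e$. Set
$$
A=(I_m\mid -I_m\mid -C),\quad b=0,\quad c=e,\quad
\Rad{A}=0,\quad \Rad{b}=\tfrac1m e,\quad \Rad{c}=0.
$$
Condition (R) holds with $x^0=\big((k+1)e+Ce,\,(k+1)e,\,e\big)$ and $y^0=0$.
Here
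$$
Y=\{y;\ -e\leq y\leq e,\ C^Ty\geq-e\},\qquad
d_w=\max_{y\in Y}\tfrac1m e^T|y|.
$$
So $d_w\geq1$ exactly when $Y$ contains a $\pm1$ vector, that is, when the
formula is satisfiable. Finally, $d_w(B)=\frac1m e^T|y(B)|\leq d_w$ for all
$B\in\BB$, so $\max_{B\in\BB}d_w(B)=d_w$ by Proposition~\ref{propBounds}.
\end{proof}

\subsection{The inequality form}\label{ssOther}

Section 2.5 of~\cite{Hla2023} asks whether $d_w$ is computable in polynomial
time for inequality constraints with nonnegative variables. For regular
problems with rational data, it is. Add unperturbed slack variables to the
constraints, written with ``$\leq$'', and suppose that the resulting
problem~\eqref{lp} satisfies~(R). The slack columns force $y\leq0$ on $Y$, so
$|y|=-y$ there. Write $X=\{x\geq0;\ Ax=b,\ c^Tx=f\}$ and dualize the inner
minimum in~\eqref{eqMain}. This gives
\begin{align*}
d_w={}&\max\ b^Tw+ft-y^T\Rad{b}\\
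&\mbox{subject to}\ \ A^Ty\leq c,\ \ b^Ty=f,\ \
A^Tw+tc+(\Rad{A})^Ty\leq\Rad{c},
\end{align*}
with variables $y,w\in\R^m$ and $t\in\R$. Hence two linear programs suffice,
one for $f$ and one for~$d_w$.

\section{Examples}\label{sEx}

\begin{example}[(H3) is false]\label{exCounter}
Let $\Rad{b}=0$, $\Rad{c}=0$, $c=(1,1,0,0)^T$ and
$$
A=\begin{pmatrix}1&1&-1&0\\1&1&0&-1\end{pmatrix},\quad
b=\begin{pmatrix}1\\1\end{pmatrix},\quad
\Rad{A}=\begin{pmatrix}1&0&0&0\\0&1&0&0\end{pmatrix}.
$$
Condition (R) holds with $x^0=e$ and $y^0=\frac13e$. We compute $d_w$ from its
definition. After elimination of $x_3$ and $x_4$, a realization at level
$\alpha<1$ reads
$$
\min\ x_1+x_2 \st px_1+x_2\geq1,\ \ x_1+qx_2\geq1,\ \ x_1,x_2\geq0,
$$
with $p,q\in[1-\alpha,1+\alpha]$. The feasible set is smallest for
$p=q=1-\alpha$. The sum of the two constraints is then
$(2-\alpha)(x_1+x_2)\geq2$, and both are tight at $x_1=x_2=1/(2-\alpha)$. Hence
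$$
\fw(\alpha)=\frac{2}{2-\alpha},\qquad d_w=\frac12.
$$
For the nominal data, the columns $\{1,2\}$ are dependent and the basis
$\{3,4\}$ is infeasible. The other four index pairs are the optimal bases:
\begin{center}
\begin{tabular}{@{}cccc@{}}
\toprule
$B$ & $x(B)^T$ & $y(B)^T$ & $d_w(B)$\\
\midrule
$\{1,3\}$ & $(1,0,0,0)$ & $(0,1)$ & $0$\\
$\{1,4\}$ & $(1,0,0,0)$ & $(1,0)$ & $1$\\
$\{2,3\}$ & $(0,1,0,0)$ & $(0,1)$ & $1$\\
$\{2,4\}$ & $(0,1,0,0)$ & $(1,0)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
None of them gives $\frac12$. Formula \eqref{eqMain} does: it asks for the
value of the matrix game with payoff $x_1y_1+x_2y_2$, whose optimal strategies
are mixed.

For $0<\alpha<1$, the only optimal basis of the worst realization is $\{1,2\}$,
and it becomes singular at $\alpha=0$. This is the possibility overlooked in
the arguments for (H2) and (H3) in~\cite{Hla2023}.
\end{example}

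\begin{example}
The degenerate instance of \cite[Example~1]{Hla2023} has
$$
A=\begin{pmatrix}5&-7&1\\7&-10&1\end{pmatrix},\quad
b=\begin{pmatrix}1\\0\end{pmatrix},\quad c=(12,-17,2)^T,
$$
with patterns $|A|$, $|b|$, $|c|$. The only dual optimal solution is $y=e$, and
$X$ is the segment between $(10,7,0)^T$ and $(0,\frac13,\frac{10}3)^T$. Since
$\varphi(x,e)=1+24x_1+34x_2+4x_3$, formula \eqref{eqMain} gives
$d_w=\min\{479,\frac{77}{3}\}=\frac{77}{3}$. This is the value found there by
solving a parametric problem.
\end{example}

\section{Conclusion}

Comparing nominal and perturbed optimal pairs through the Lagrangian gives the
worst-case derivative exactly, whether or not the problem is degenerate. The
nondegenerate formula, the upper bound and the hardness results
of~\cite{Hla2023} are short consequences. Attainment at an optimal basis can
fail, but only if the constraint matrix is perturbed and both the primal and
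the dual problem have several optimal solutions.

\end{document}
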